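\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\tb}{\widetilde{\beta}}

\begin{document}

\begin{frontmatter}
\title{The number of exceptional steps of an accelerated iteration for algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accelerated fixed-point iteration (AFPI) of order $r$ for the discrete-time algebraic Riccati equation is the doubling algorithm when $r=2$. Even in exact arithmetic, its residual can become large again at an arbitrarily late step. We ask how often this can happen for $n\times n$ equations with positive semidefinite weights, solvable or not. We use a normalized residual which bounds the backward error of the associated deflating subspace. It is at most $C_nr^{-k}$ at all but $n(n+1)/2$ steps $k$, where $C_n$ depends only on $n$, and no smaller number of exceptions suffices. For fixed $n\geq2$, $r$ and $p$, the worst case of the $p$th largest residual from step $k$ on has four regimes. It does not tend to zero if $p\leq n$. It decays geometrically, but exponentially more slowly than $r^{-k}$, if $n<p\leq n(n-1)/2$. It has exact order $kr^{-k}$ for the remaining $p\leq n(n+1)/2$, and exact order $r^{-k}$ for larger $p$. For solvable equations, with the residual measured against the minimal positive semidefinite solution, the worst-case number of steps to reach a tolerance $\epsilon<1/4$ is $n+\log_r(1/\epsilon)$ up to an absolute additive constant.
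\end{abstract}
\end{frontmatter}

\section{Introduction}

Algebraic Riccati equations describe the steady state in linear-quadratic control and in Kalman filtering. Their theory and numerical solution are the subject of the monographs \cite{BIM,HLL,LR}. We consider the discrete-time algebraic Riccati equation (DARE)
\begin{align}\label{dare}
X=R(X):=H+A^\ast X(I+GX)^{-1}A,
\end{align}
in which $A,G,H\in\mathbb{C}^{n\times n}$ and, throughout the paper, $G$ and $H$ are positive semidefinite. We call Eq.~\eqref{dare} \emph{solvable} if it has a positive semidefinite solution. In that case it has a minimal one, $X_\star$, which is the limit of the fixed-point iteration
\begin{align}\label{fpi}
X_0=0,\qquad X_{m+1}=R(X_m).
\end{align}

The structure-preserving doubling algorithm (SDA) computes $X_{2^k}$ in $k$ steps \cite{Anderson,HLL,Poloni}. For an integer $r\geq2$, the accelerated fixed-point iteration (AFPI) of Lin and Chiang \cite{LC18,LC20} computes $\hH_k=X_{r^k}$ in $k$ steps. Convergence is usually described through the closed-loop matrix $T_X:=(I+GX)^{-1}A$. The classical results give quadratic convergence of SDA when the closed loop is stable, and at least linear convergence in certain critical cases \cite{CCGHLX,HL}; see \cite{LLXLL} for a recent general framework. Chiang \cite[Theorem 4.1]{Chiang} proved that AFPI converges to $X_\star$ R-superlinearly with order $r$ for every solvable equation, even if $\rho(T_{X_\star})\geq1$. Chiang and Fan \cite{CF} treated the other extremal solutions. For estimates on \eqref{fpi} at finite times, see Del Moral and Horton \cite{DH}.

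The rates or constants in these results depend on the equation. The case $\rho(T_{X_\star})>1$ covered by \cite{Chiang} shows why they must. A tiny change of $H$ can make an unstable mode visible. The iteration then appears to converge, stays almost at rest for as long as we please, and jumps (Example~\ref{ex:jump}). Hence no bound which tends to zero and is independent of the coefficients can hold for the residual at \emph{every} step. This leads to a question which we have not seen in the literature:
\begin{center}
\emph{At how many steps can the residual of AFPI be large?}
\end{center}

We answer it for two measures of the residual. The first is the normalized residual
\[
\delta(X)=\|(I+X)^{-1}(R(X)-X)(I+R(X))^{-1}\|.
\]
It is computable, makes sense without solvability, and bounds a backward error (Proposition~\ref{pro:back}). Monotonicity alone shows that $\delta(\hH_k)>\epsilon$ for at most $n/\epsilon$ steps. We prove that
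\[
\delta(\hH_k)\leq C_nr^{-k}\quad\text{for all but } n(n+1)/2 \text{ values of }k,
\]
where $C_n$ depends only on $n$, and that $n(n+1)/2$ is the least number with this property (Theorem~\ref{thm:count}). One might expect $n$, that is, one jump for each mode. It turns out that $n$ exceptions are necessary and sufficient for some uniform rate, while the best rate changes its form again at $n(n-1)/2$ (when this exceeds $n$) and at $n(n+1)/2$ exceptions (Theorem~\ref{thm:four}). Between $n$ and $n(n-1)/2$ we bound the exponent of the rate from both sides but do not determine it.

The second measure, for solvable equations, is the residual relative to $X_\star$. Here the worst-case number of steps to reach a tolerance $\epsilon<1/4$ is $n+\log_r(1/\epsilon)$ up to an absolute constant (Corollary~\ref{cor:steps}). All results concern exact arithmetic.

Three of our tools are classical: the linearization of \eqref{fpi} around a solution, the parallel sum of Anderson and Duffin \cite{AD}, and Nikolskii-type inequalities for exponential sums. We prove the latter in the form we need by the annihilating-polynomial method of Hal\'asz and K\'os; see \cite{Erdelyi,Kos}. The number $n(n+1)/2$ and the pattern of exchanges in Example~\ref{ex:stair} were suggested by a combinatorial theorem of D\"utting, Ezra, Feldman and Kesselheim \cite[Theorem 4.6]{DEFK} on gross substitutes functions, although no result of that paper is used.

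Section 2 collects the preliminaries. Section 3 proves two estimates for the fixed-point iteration. Section 4 applies them to AFPI and constructs the examples for the lower bounds, and Section 5 concludes.

We write $X\geq Y$ ($X>Y$) if $X-Y$ is positive semidefinite (definite). The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\rho(\cdot)$ the spectral radius, and $e_i$ the $i$th coordinate vector. For positive sequences, $a_k\lesssim b_k$ means that $a_k/b_k$ is bounded as $k\to\infty$, and $a_k\asymp b_k$ means $a_k\lesssim b_k\lesssim a_k$.

\section{Preliminaries}

The operator $R$ is order preserving on positive semidefinite matrices \cite[Proposition 2.1]{Chiang}, so the sequence \eqref{fpi} is nondecreasing. If Eq.~\eqref{dare} is solvable, it converges to $X_\star$ \cite[Lemma 3.1]{Chiang}. The residual of $X_m$ is $X_{m+1}-X_m\geq0$.

\begin{Definition}
The normalized residual of $X_m$ is
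\[
\delta(X_m)=\|(I+X_m)^{-1}-(I+X_{m+1})^{-1}\|.
\]
If Eq.~\eqref{dare} is solvable, the relative residual $\eta(X_m)$ is the least $\eta\geq0$ such that $X_{m+1}-X_m\leq\eta X_\star$.
\end{Definition}

Both numbers lie in $[0,1]$, and $\|R(X_m)-X_m\|\leq\eta(X_m)\|X_\star\|$. The number $\delta$ compares the graphs of $X$ and $R(X)$, so it discounts directions in which $X$ is large. Its meaning is seen from the symplectic pencil $\mathcal M-\lambda\mathcal L$ of Eq.~\eqref{dare}, where
\[
\mathcal M=\bb A&0\\-H&I\eb,\qquad \mathcal L=\bb I&G\\0&A^\ast\eb .
\]

\begin{Proposition}\label{pro:back}
For every $X\geq0$ there is a symplectic matrix $\mathcal U$ such that $\|\mathcal U-I\|=2\delta(X)$ and
$\mathcal M\,\mathcal U\bb I\\X\eb=\mathcal L\bb I\\X\eb T$ for some $T\in\mathbb C^{n\times n}$.
\end{Proposition}
\begin{proof}
Put $Y=R(X)$, $E=(I+X)^{-1}-(I+Y)^{-1}$ and $\mathcal U=\bb I-E&-E\\E&I+E\eb$. Since $E$ is Hermitian, $\mathcal U$ is symplectic, and $\|\mathcal U-I\|=2\|E\|$. Multiplying out gives
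\[
\mathcal U\bb I\\X\eb(I+X)^{-1}=\bb I\\Y\eb(I+Y)^{-1},\qquad
\mathcal M\bb I\\Y\eb=\mathcal L\bb I\\X\eb T_X. \qedhere
\]
\end{proof}

We call $(A,G,H)$ \emph{generic} if $A$ is nonsingular, $G>0$ and $H>0$. Generic triples are dense, and for fixed $m$ the number $\delta(X_m)$ depends continuously on the triple. For generic triples, the classical linearization of \eqref{fpi} takes the following form.

\begin{Lemma}\label{lem:normal}
Let $(A,G,H)$ be generic. There are a matrix $B$, all of whose eigenvalues have modulus greater than $1$, and a nonsingular matrix $C$ such that
\[
W_m=\sum_{j=0}^{m-1}(CB^j)^\ast CB^j,\qquad \Theta_m=I-(I+W_m)^{-1}
\]
satisfy $\delta(X_m)\leq\|\Theta_{m+1}-\Theta_m\|$ for all $m\geq1$.
\end{Lemma}
\begin{proof}
Since $X_m\leq H+A^\ast G^{-1}A$, the limit $X_\star\geq H>0$ exists. The matrix $T=T_{X_\star}$ is nonsingular, and $X_\star-T^\ast X_\star T=H+T^\ast X_\star GX_\star T>0$ gives $\rho(T)<1$. For $Z_m=X_\star-X_m\geq0$ we have
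\[
Z_{m+1}=R(X_\star)-R(X_m)=T^\ast Z_m(I+GX_m)^{-1}A .
\]
Hence $Z_m>0$ for all $m$. Writing $I+GX_m=I+GX_\star-GZ_m$, we obtain
\[
Z_{m+1}^{-1}=T^{-1}Z_m^{-1}T^{-\ast}-A^{-1}GT^{-\ast}.
\]
Let $J=(I+X_\star^{-1})^{1/2}$, $B^\ast=JX_\star T^{-1}(JX_\star)^{-1}$ and $W_m=JX_\star(Z_m^{-1}-Z_0^{-1})X_\star J$. Then $W_0=0$, $W_1>0$ and $W_{m+1}=W_1+B^\ast W_mB$. So $W_m$ has the stated form with $C=W_1^{1/2}$.

For $m\geq1$ we have $JW_m^{-1}J=X_m^{-1}-X_\star^{-1}$, that is, $I+X_m^{-1}=J(I+W_m^{-1})J$. Inversion gives $I-(I+X_m)^{-1}=J^{-1}\Theta_mJ^{-1}$, and $\|J^{-1}\|\leq1$.
\end{proof}

With these matrices, we put
\[
f_y(j)=CB^jy,\qquad \|y\|_m^2=y^\ast W_my=\sum_{j=0}^{m-1}\|f_y(j)\|^2\qquad(y\in\mathbb C^n).
\]
Completing the square shows that
\begin{align}\label{var}
x^\ast\Theta_mx=\min_y\left(\|x-y\|^2+\|y\|_m^2\right),
\end{align}
and that the minimum is attained at $y=(I+W_m)^{-1}x$.

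We say that $y$ is \emph{$\beta$-slow} if it lies in the sum of the generalized eigenspaces of $B$ with $|\lambda|\leq e^\beta$. We say that it is \emph{$\beta$-fast} if it lies in the sum of those with $|\lambda|\geq e^\beta$. A slow sequence $f_y$ is spread over the interval $[0,m]$, whereas a fast one is concentrated at its right end. The next lemma, proved in the Appendix, makes this precise.

\begin{Lemma}\label{lem:exp}
\begin{enumerate}
\item If $y$ is $\beta$-slow, $0<\beta\leq1/(20n^3)$ and $m\geq1/\beta$, then
\[
\max_{0\leq j\leq m}\|f_y(j)\|\leq20n^2\sqrt\beta\,\|y\|_m .
\]
\item If $y$ is $\beta$-fast, $0<\beta\leq1$ and $\ell=n\lceil n/\beta\rceil$, then $\ell\leq2n^2/\beta$ and, for all $m\geq0$,
\[
\|y\|_{m+\ell}\geq2\|y\|_m,\qquad \sum_{j=0}^{m-1}\|f_y(j)\|\leq\frac{3n}{\sqrt\beta}\,\|y\|_m .
\]
\end{enumerate}
\end{Lemma}

\section{Main results on the DARE}

The two parts of this section are independent. The first locates the times at which $\delta(X_m)$ can be large. The second shows that a large value of $m\,\eta(X_m)$ uses up almost one unit of the rank of $X_\star$.

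\subsection{New results on the normalized residual}

Let $(A,G,H)$ be generic, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the matrix $B$ of Lemma~\ref{lem:normal}, in order of nondecreasing modulus. Put
\[
K=(5n)^6,\qquad \beta_0=0,\qquad \beta_i=\min\{1,\log|\lambda_i|\}\quad(1\leq i\leq n),\qquad \beta_{n+1}=1 .
\]
An index $i\in\{1,\dots,n+1\}$ is a \emph{cut} if $\beta_i>K\beta_{i-1}$. For a cut $i$, let $P_i$ be the spectral projector of $B$ belonging to $\lambda_i,\dots,\lambda_n$, with $P_{n+1}=0$. Then $P_iy$ is $\beta_i$-fast and $(I-P_i)y$ is $(\beta_i/K)$-slow for every $y$.

The following lemma says that, away from $\operatorname{rank}P_i$ transition times, the slow part of the minimizer in \eqref{var} controls both the fast part and the increment of $\Theta_m$.

\begin{Lemma}\label{lem:cut}
For each cut $i$ there is a set $E_i$ of at most $n+1-i$ integers such that the following statements hold for all integers $m\geq L>K/\beta_i$.
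\begin{itemize}
\item[\rm(a)] $\|P_iy\|_m^2+\|(I-P_i)y\|_m^2\leq2\|y\|_m^2$ for every $y$.
\item[\rm(b)] Suppose that $|m-t|\geq L$ for all $t\in E_i$. For a unit vector $x$, let
\[
y=(I+W_m)^{-1}x,\quad v=P_iy,\quad u=y-v,\quad \sigma=\max_{0\leq j\leq m}\|f_u(j)\| .
\]
Then both $\|v\|_m^2$ and $x^\ast(\Theta_{m+1}-\Theta_m)x$ are at most
\[
\frac{10n^2\sigma^2}{\beta_i}+300\cdot2^{-\beta_iL/(4n^2)} .
\]
\end{itemize}
\end{Lemma}
\begin{proof}
Write $P=P_i$, $\beta=\beta_i$, $\ell=n\lceil n/\beta\rceil$ and $m_0=\lceil K/\beta\rceil$. Let $m\geq m_0$, let $y$ be arbitrary, and put $v=Py$ and $u=y-v$. Lemma~\ref{lem:exp} gives
\begin{align}\label{cross}
|v^\ast W_mu|\leq\max_{j<m}\|f_u(j)\|\cdot\frac{3n}{\sqrt\beta}\|v\|_m\leq\frac{60n^3}{\sqrt K}\|u\|_m\|v\|_m\leq\frac12\|u\|_m\|v\|_m ,
\end{align}
which proves (a). It also gives $\|u\|_{m+1}^2\leq(1+400n^4\beta/K)\|u\|_m^2$, and therefore $\|u\|_{m+\ell}^2\leq e^{800n^6/K}\|u\|_m^2\leq2\|u\|_m^2$.

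\emph{The transition times.} Consider the seminorm and the norm
\[
F_m(y)=\|Py\|_m,\qquad S_m(y)=\left(\|y\|^2+\|(I-P)y\|_m^2\right)^{1/2}.
\]
Both are nondecreasing in $m$. For $m\geq m_0$ we have $F_{m+\ell}^2\geq4F_m^2$ and $S_{m+\ell}^2\leq2S_m^2$. Let $\mu_1(m)\geq\dots\geq\mu_n(m)$ be the eigenvalues of the form $F_m^2$ relative to $S_m^2$. Exactly $n+1-i$ of them are nonzero. For $m_0\leq m\leq m'$ and $a=\lfloor(m'-m)/\ell\rfloor$, the minimax principle yields
\begin{align}\label{growth}
\mu_s(m')\geq4^a2^{-a-1}\mu_s(m)\geq2^{(m'-m)/\ell-2}\mu_s(m).
\end{align}
For $s\leq n+1-i$, let $t_s$ be the first integer $t\geq m_0$ with $\mu_s(t)\geq1$. Then $t_1\leq t_2\leq\cdots$, and we let $E_i$ be the set of these numbers.

\emph{Removing the fast part.} Now take $m,L,x,y,u,v$ as in (b), and put $\zeta=6\cdot2^{-\beta L/(4n^2)}$. Then $\zeta\leq1/2$ and $\zeta^2\geq2^{5-L/\ell}$. Let $d$ be the number of $s$ with $t_s<m$. We apply \eqref{growth} between $t_s$ and $m$ if $s\leq d$, and between $m+1$ and $t_s-1$ if $d<s\leq n+1-i$. This gives
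\[
\mu_s(m)\geq2^{L/\ell-2}\quad(s\leq d),\qquad \mu_s(m+1)\leq2^{4-L/\ell}\quad(s>d).
\]
Since $S_{m+1}^2\leq2S_m^2$, we have $S_m\leq\zeta F_m$ on a subspace of dimension $d$, and $F_{m+1}\leq\zeta S_m$ on a subspace of dimension $n-d$. These subspaces intersect trivially. Hence $y=z+w$, with $z$ in the first and $w$ in the second, and
\[
S_m(z)\leq\zeta\big(F_m(y)+F_{m+1}(w)\big),\qquad F_{m+1}(w)\leq\zeta\big(S_m(y)+S_m(z)\big).
\]
We have $\|y\|^2+\|y\|_m^2=x^\ast(I+W_m)^{-1}x\leq1$, so (a) gives $F_m(y)+S_m(y)\leq2$. Adding the two inequalities, we find $S_m(z)+F_{m+1}(w)\leq4\zeta$. As $z-v=(I-P)z-Pw$, it follows that
\begin{align}\label{remove}
\|z\|+\|z-v\|_{m+1}\leq\sqrt2\,S_{m+1}(z)+F_{m+1}(w)\leq8\zeta .
\end{align}

\emph{The two estimates.} The vector $W_my=\Theta_mx$ has norm at most $1$. Thus
\begin{align}\label{orth}
|v^\ast W_my|\leq|z^\ast W_my|+\|v-z\|_m\|y\|_m\leq8\zeta .
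\end{align}
Together with the first inequality in \eqref{cross}, this gives $\|v\|_m^2\leq8\zeta+3n\beta^{-1/2}\sigma\|v\|_m$, whence
\begin{align}\label{fast}
\|v\|_m^2\leq9n^2\sigma^2/\beta+16\zeta .
\end{align}
Next we use $y-z=u+(v-z)$ as a trial vector in \eqref{var} at time $m+1$. By \eqref{remove},
\[
(x^\ast\Theta_{m+1}x)^{1/2}\leq\left(\|x-y\|^2+\|u\|_{m+1}^2\right)^{1/2}+8\zeta .
\]
The left side is at most $1$, so $x^\ast\Theta_{m+1}x\leq\|x-y\|^2+\|u\|_m^2+\sigma^2+16\zeta$. By \eqref{orth} we have $\|u\|_m^2\leq\|y\|_m^2+\|v\|_m^2+16\zeta$. Since $x^\ast\Theta_mx=\|x-y\|^2+\|y\|_m^2$, we arrive at
\[
x^\ast(\Theta_{m+1}-\Theta_m)x\leq\sigma^2+\|v\|_m^2+32\zeta\leq10n^2\sigma^2/\beta+48\zeta .
\]
This and \eqref{fast} prove (b).
\end{proof}

We set $E_i=\emptyset$ if $i$ is not a cut. Passing through the cuts from the slowest to the fastest gives the main estimate.

\begin{Theorem}\label{thm:product}
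Let $(A,G,H)$ be generic, and let $1\leq L\leq m$ be integers. Put $\tb_i=\max\{\beta_i,1/L\}$ and $q_i=\tb_i/\tb_{i-1}$, so that $q_i\geq1$ and $q_1\cdots q_{n+1}=L$. Let
\[
\mathcal I(m,L)=\{i:\ |m-t|<L\text{ for some }t\in E_i\}.
\]
Then
\begin{align}\label{product}
\delta(X_m)\leq\frac{K^{n+1}}{L}\prod_{i\in\mathcal I(m,L)}q_i .
\end{align}
If $1\notin\mathcal I(m,L)$ and $\beta_1L>K$, then also
\begin{align}\label{small}
\delta(X_m)\leq300\cdot2^{-\beta_1L/(4n^2)} .
\end{align}
\end{Theorem}
\begin{proof}
Fix a unit vector $x$, and let $y=(I+W_m)^{-1}x$ and $\Delta=x^\ast(\Theta_{m+1}-\Theta_m)x$. By Lemma~\ref{lem:normal} it suffices to bound $\Delta$. The index $1$ is a cut with $P_1=I$, so \eqref{small} is Lemma~\ref{lem:cut}(b) with $\sigma=0$.

Call $j\in\{1,\dots,n+1\}$ \emph{good} if $j\notin\mathcal I(m,L)$ and $q_j>K$. A good index is a cut with $\tb_j=\beta_j>K/L$, so both parts of Lemma~\ref{lem:cut} apply to it. Put $P_0=I$. For $i$ good or zero, define
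\[
v_i=P_iy,\qquad u_i=y-v_i,\qquad \sigma_i=\max_{0\leq l\leq m}\|f_{u_i}(l)\|,\qquad \theta_i=\prod_{j\leq i,\ j\text{ good}}\frac K{q_j}.
\]
We claim that
\begin{align}\label{induction}
\max\{\|v_i\|_m^2,\ \Delta\}\leq\theta_i,\qquad \max\{\sigma_i^2,\ 1/L\}\leq\tb_i\theta_i .
\end{align}
This is clear for $i=0$. Suppose that it holds for $i$, and let $j$ be the next good index. Then $u_j=u_i+(I-P_j)v_i$. The last vector is $\tb_{j-1}$-slow, where $1/m\leq\tb_{j-1}<1/K$. Lemma~\ref{lem:exp} and Lemma~\ref{lem:cut}(a) give
\[
\sigma_j\leq\sigma_i+20n^2\big(2\tb_{j-1}\theta_i\big)^{1/2}\leq30n^2\big(\tb_{j-1}\theta_i\big)^{1/2}.
\]
Also $1/L\leq\tb_{j-1}\theta_i$. As $\tb_j\theta_j=K\tb_{j-1}\theta_i$, the second inequality in \eqref{induction} holds for $j$. By Lemma~\ref{lem:cut}(b) and the inequality $2^{-t}\leq1/t$,
\[
\max\{\|v_j\|_m^2,\ \Delta\}\leq\frac{10n^2\sigma_j^2}{\beta_j}+\frac{1200n^2}{\beta_jL}\leq\frac{10200\,n^6\theta_i}{q_j}\leq\theta_j .
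\]
This proves the claim. Consequently
\[
\Delta\leq\prod_{j\text{ good}}\frac K{q_j}=\frac1L\prod_{j\text{ good}}K\prod_{j\text{ not good}}q_j .
\]
An index which is not good either lies in $\mathcal I(m,L)$ or has $q_j\leq K$, and \eqref{product} follows.
\end{proof}

\subsection{New results on the relative residual}

For the relative residual, the iteration is studied in coordinates in which $X_\star=I$. There, two matrices with small residuals cannot enclose a matrix with a large residual unless their difference has norm close to $1$.

\begin{Lemma}\label{lem:sandwich}
Suppose that $R(I)=I$, and put $\varphi(X)=\tr(R(X)-X)$. If $0\leq X\leq Z\leq Y\leq I$ and $\|Y-X\|\leq\tau<1$, then
\[
\min\{1,\varphi(Z)\}\leq3\,\frac{\varphi(X)+\varphi(Y)}{1-\tau}.
\]
\end{Lemma}
\begin{proof}
Let $U=(I+G)^{-1/2}A$ and $\Phi(X)=(I+G)^{1/2}X(I+GX)^{-1}(I+G)^{1/2}$. The map $\Phi$ is order preserving, and $\Phi(I)=I$. The equation $R(I)=I$ says that $U^\ast U=I-H$. Hence $UU^\ast\leq I$ and $R(X)=I-U^\ast(I-\Phi(X))U$. Taking traces, we get $\varphi=\chi+\psi$, where
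\[
\chi(X)=\tr\big[(I-UU^\ast)(I-\Phi(X))\big],\qquad \psi(X)=\tr(\Phi(X)-X).
\]
For $0\leq X\leq I$ the function $\chi$ is nonnegative and nonincreasing. Moreover,
\[
\psi(X)=\tr\big[(I-X)GX(I+GX)^{-1}\big]=\tr\big[G_X\,\pi(X)\big]\geq0,
\]
where $\pi(X)=X-X^2$, $G_X=G^{1/2}D_X^{-1}G^{1/2}$ and $D_X=I+G^{1/2}XG^{1/2}$.

The matrix $\pi(X)$ is the parallel sum of $X$ and $I-X$, that is,
\[
x^\ast\pi(X)x=\min_{y+z=x}\big(y^\ast Xy+z^\ast(I-X)z\big).
\]
Put $N=(X+Y)/2$ and $E=Y-X$. From $N\geq E/2$ and $I-N\geq E/2$ we get $\pi(N)\geq E/4$. From $Z\leq2N$ and $I-Z\leq2(I-N)$ we get $\pi(Z)\leq2\pi(N)$. Furthermore,
\[
2\pi(N)-\pi(X)-\pi(Y)=E^2/2\leq\tau E/2\leq2\tau\,\pi(N).
\]
Thus $\Psi=(\pi(X)+\pi(Y))/(1-\tau)$ satisfies $\pi(Z)\leq\Psi$ and $E\leq2\Psi$.

Let $s=(\varphi(X)+\varphi(Y))/(1-\tau)$. We may assume that $s<1/3$. Since $G_Y\leq G_X$, we have $\chi(X)+\tr(G_Y\Psi)\leq s$. In particular $\tr(G_YE)\leq2/3$, which implies $G^{1/2}EG^{1/2}\leq\frac23D_Y$. Hence $D_Z\geq D_X\geq D_Y/3$ and $G_Z\leq3G_Y$. We conclude that
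$\varphi(Z)\leq\chi(X)+3\tr(G_Y\Psi)\leq3s$.
\end{proof}

\begin{Theorem}\label{thm:sum}
Assume that Eq.~\eqref{dare} is solvable. If $m_0,m_1,\dots$ are positive integers with $m_{k+1}\geq2m_k$, then
\[
\sum_{k\geq0}\frac{m_k\,\eta(X_{m_k})}{18+m_k\,\eta(X_{m_k})}\leq\operatorname{rank}X_\star .
\]
\end{Theorem}
\begin{proof}
The case $X_\star=0$ is trivial. Otherwise write $X_\star=V^\ast V$, with $V$ of full row rank. If $X_\star x=0$, then Eq.~\eqref{dare} gives $Hx=0$ and $X_\star Ax=0$. So $VA=A'V$ and $H=V^\ast H'V$ for some $A'$ and $H'\geq0$. The Riccati operator $R'$ of the triple $(A',VGV^\ast,H')$ satisfies $R(V^\ast YV)=V^\ast R'(Y)V$. Passing to $R'$ does not change $\eta$, so we may assume that $X_\star=I$. Then
\[
\eta(X_m)=\|X_{m+1}-X_m\|\leq\min\{1,\varphi(X_m)\},\qquad \sum_{j\geq0}\varphi(X_j)=\operatorname{rank}X_\star .
\]

For $m\geq1$, let $\tau_m$ be the sum of $\varphi(X_j)$ over $2m/3<j\leq4m/3$. Each of the intervals $(2m/3,m]$ and $[m,4m/3]$ contains at least $m/3$ integers. We can therefore choose $a$ in the first and $b$ in the second with $\varphi(X_a),\varphi(X_b)\leq3\tau_m/m$. Also $\|X_b-X_a\|\leq\tau_m$. If $\tau_m<1$, then Lemma~\ref{lem:sandwich} gives $m\,\eta(X_m)\leq18\tau_m/(1-\tau_m)$. So in every case
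\[
\frac{m\,\eta(X_m)}{18+m\,\eta(X_m)}\leq\tau_m .
\]
The intervals $(2m_k/3,4m_k/3]$ are disjoint, and summation finishes the proof.
\end{proof}

\section{The accelerated iteration and examples}

We now count the exceptional steps of AFPI. The upper bounds come from Section 3. The lower bounds come from the three examples of Section~\ref{sec:ex}, whose iterates are known in closed form.

\subsection{Exceptional steps of the accelerated iteration}

The composition of two Riccati operators is again a Riccati operator. On triples it is the associative product
\begin{multline*}
(A_1,G_1,H_1)\circ(A_2,G_2,H_2)\\
=\big(A_2DA_1,\ G_2+A_2DG_1A_2^\ast,\ H_1+A_1^\ast H_2DA_1\big),\qquad D=(I+G_1H_2)^{-1}.
\end{multline*}

\begin{Algorithm}[AFPI of order $r\geq2$ \cite{Chiang,LC20}]
Start from $(\widehat A_0,\widehat G_0,\hH_0)=(A,G,H)$. For $k=0,1,\dots$, let $(\widehat A_{k+1},\widehat G_{k+1},\hH_{k+1})$ be the product of $r$ copies of $(\widehat A_k,\widehat G_k,\hH_k)$.
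\end{Algorithm}

With this numbering $\hH_k=X_{r^k}$, and we need nothing else about the algorithm.

\begin{Theorem}\label{thm:count}
Let $C_n=3(5n)^{6n+6}$. For every $r\geq2$, every $A\in\mathbb C^{n\times n}$ and all $G,H\geq0$, the inequality
\[
\delta(\hH_k)\leq C_nr^{-k}
\]
holds for all but at most $n(n+1)/2$ indices $k\geq0$. For each $n$ and $r$, the statement is false with any smaller number of exceptions, whatever constant replaces $C_n$.
\end{Theorem}
\begin{proof}
Failure at finitely many given steps is an open condition on the triple, so we may assume that the triple is generic. The sets $E_i$ contain at most $n+(n-1)+\dots+1$ integers in total, and the intervals $(2r^k/3,4r^k/3)$ are disjoint. Hence $\mathcal I(r^k,\lceil r^k/3\rceil)$ is empty for all but $n(n+1)/2$ values of $k$. For these values, \eqref{product} is at most $C_nr^{-k}$.

Sharpness follows by letting $k\to\infty$ in Example~\ref{ex:jump} with $M=r^k$ if $n=1$, and in part 2 of Proposition~\ref{pro:stair} if $n\geq2$.
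\end{proof}

To see what remains true with fewer exceptions, we define
\[
\omega_p(k)=\sup\ \min\{\delta(\hH_{k_1}),\dots,\delta(\hH_{k_p})\}.
\]
The supremum is taken over all $n\times n$ triples with $G,H\geq0$ and all indices $k\leq k_1<\dots<k_p$. Thus $\omega_p(k)$ is the best bound which holds for every equation, from step $k$ on, with $p-1$ exceptions. By continuity it is unchanged if only generic triples are allowed. In particular, the lower bounds below also hold among equations with a stabilizing solution.

\begin{Theorem}\label{thm:four}
Fix $n\geq2$, $r\geq2$ and $p\geq1$. As $k\to\infty$, the following statements hold, with implied constants depending on $n$, $r$ and $p$.
\begin{itemize}
\item[\rm(a)] If $p\leq n$, then $\omega_p(k)\asymp1$.
\item[\rm(b)] If $n<p\leq n(n-1)/2$, then $r^{-k(1-1/(n-1))}\lesssim\omega_p(k)\lesssim r^{-k(1-n/p)}$.
\item[\rm(c)] If $\max\{n,\,n(n-1)/2\}<p\leq n(n+1)/2$, then $\omega_p(k)\asymp kr^{-k}$.
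\item[\rm(d)] If $p>n(n+1)/2$, then $\omega_p(k)\asymp r^{-k}$.
\end{itemize}
\end{Theorem}
\begin{proof}
The upper bound in (a) is trivial, and that in (d) follows from Theorem~\ref{thm:count}. For the other two, take a generic triple and apply Theorem~\ref{thm:product} to all $m=r^j$, $j\geq k$, with the same $L=\lceil r^k/3\rceil$. The numbers $q_i$ then do not depend on $j$, and an index $i$ lies in $\mathcal I(r^j,L)$ for at most $n+1-i$ values of $j$.

Multiplying \eqref{product} over $p$ distinct steps gives
\[
\prod_{l=1}^p\delta(\hH_{k_l})\leq\Big(\frac{K^{n+1}}L\Big)^p\prod_{i=1}^nq_i^{\,n+1-i}\leq\Big(\frac{K^{n+1}}L\Big)^pL^n .
\]
Taking the $p$th root proves the upper bound in (b).

For (c), put $b=K+4n^2\log_2L$. If $\beta_1L>b$, then \eqref{small} gives $\delta(\hH_j)\leq300/L$ for all but $n$ steps $j\geq k$. If $\beta_1L\leq b$, then $q_1\leq b$. For all but $n(n-1)/2$ steps $j\geq k$ we have $\mathcal I(r^j,L)\subseteq\{1\}$, and hence $\delta(\hH_j)\leq K^{n+1}b/L$. In both cases the bound is $O(kr^{-k})$.

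For a direct sum of equations, $\delta$ is the maximum over the summands. The lower bound in (a) therefore follows from the direct sum of $n$ copies of Example~\ref{ex:jump}, with $M=r^k,\dots,r^{k+n-1}$. The one in (d) follows from $n$ copies of the first equation in Example~\ref{ex:slow}, with $h=r^{-k}$, at the steps $k,\dots,k+p-1$. Those in (b) and (c) are the two parts of Proposition~\ref{pro:stair}.
\end{proof}

These results also bound the running time. Let $N_\delta(n,\epsilon)$ be the largest possible value of the first index $k$ with $\delta(\hH_k)\leq\epsilon$, over all $n\times n$ equations with $G,H\geq0$. Define $N_\eta(n,\epsilon)$ in the same way, using $\eta$ and solvable equations.

\begin{Corollary}\label{cor:steps}
Let $r\geq2$ and $0<\epsilon<1/4$.
\begin{enumerate}
\item For every $n\geq1$,
\[
n-1+\Big\lceil\log_r\frac1{4\epsilon}\Big\rceil\leq N_\eta(n,\epsilon)\leq n+\Big\lceil\log_r\frac{18}\epsilon\Big\rceil .
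\]
\item For every $n\geq2$,
\[
\frac{n(n-1)}2+\Big\lceil\log_r\frac1{6\epsilon}\Big\rceil\leq N_\delta(n,\epsilon)\leq\frac{n(n+1)}2+\Big\lceil\log_r\frac{C_n}\epsilon\Big\rceil ,
\]
where the lower bound requires $\epsilon$ to be sufficiently small in terms of $n$ and $r$.
\end{enumerate}
Both upper bounds hold even for the total number of steps at which the residual exceeds $\epsilon$.
\end{Corollary}
\begin{proof}
For part 1, let $k_0=\lceil\log_r(18/\epsilon)\rceil$ and apply Theorem~\ref{thm:sum} with $m_k=r^k$. A step with $\eta(\hH_k)>\epsilon$ contributes at least $1-(1+r^{k-k_0})^{-1}$ to the sum. Pairing $k$ with $2k_0-k$, we see that the number of such steps is at most
\[
n+\sum_{k\geq0}\frac1{1+r^{k-k_0}}\leq n+k_0+\frac12+r^{-k_0}<n+k_0+1 .
\]
For the lower bound, let $k=\lceil\log_r(1/(4\epsilon))\rceil$. The second equation in Example~\ref{ex:slow} has $\eta(\hH_j)>\epsilon$ for all $j<k$. Its direct sum with $n-1$ copies of Example~\ref{ex:jump}, with $M=r^k,\dots,r^{k+n-2}$, has $\eta(\hH_j)>\epsilon$ for all $j<k+n-1$.

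The upper bound in part 2 follows from Theorem~\ref{thm:count}. For the lower bound, let $k=\lceil\log_r(1/(6\epsilon))\rceil$. The first equation in Example~\ref{ex:slow}, with $h=6\epsilon$, has $\delta(\hH_j)>\epsilon$ for all $j<k$. We add to it the equation of size $n-1$ from part 2 of Proposition~\ref{pro:stair}, or Example~\ref{ex:jump} with $M=r^k$ if $n=2$. Since $r^{-k}\geq6\epsilon/r$ and $k\to\infty$ as $\epsilon\to0$, the next $n(n-1)/2$ residuals also exceed $\epsilon$ when $\epsilon$ is small.
\end{proof}

For instance, the worst-case number of SDA steps to reach $\eta\leq2^{-52}$ lies between $n+49$ and $n+57$. A larger order $r$ shrinks the logarithmic term, but it does not affect the term $n$.

\subsection{Examples}\label{sec:ex}

\begin{example}[A delayed jump]\label{ex:jump}
Let $n=1$, let $M\geq1$ be an integer, and put
\[
H=h=\frac3{2\cdot4^M+1},\qquad A=2(1-h),\qquad G=3-4h .
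\]
The substitution $X_m=w_m/(1+w_m)$ turns \eqref{fpi} into $w_{m+1}=4w_m+h/(1-h)$. Hence $w_m=\frac12(4^m-1)/(4^M-1)$. We get $X_\star=1$, $X_M=1/3$ and $X_{M+1}>2/3$, so that
\[
\eta(X_M)>\frac13,\qquad \delta(X_M)>\frac3{20}.
\]
The error $X_\star-X_m$ is at least $2/3$ for all $m\leq M$. So the error, unlike the residual, can be large at arbitrarily many steps. As $M\to\infty$, the triple tends to $(2,3,0)$, whose minimal solution $0$ has the unstable closed loop $T_0=2$.
\end{example}

\begin{example}[Slow modes]\label{ex:slow}
Let $n=1$ and $G=0$. For $A=1$ and $H=h\in(0,1]$ we have $X_m=mh$ and
\[
\delta(X_m)=\frac h{(1+mh)(1+(m+1)h)},
\]
which exceeds $h/6$ when $mh<1$. For $A=\sqrt{1-2\epsilon}$ and $H=2\epsilon$, with $0<\epsilon<1/4$, we have $X_\star=1$ and $\eta(X_m)=2\epsilon(1-2\epsilon)^m$. This exceeds $\epsilon$ when $m<1/(4\epsilon)$.
\end{example}

In the last example there are $n$ growing modes with very different rates. The $s$th coordinate is dominated in turn by the modes $1,2,\dots,n+1-s$, and each change causes a peak in the residual. A weak correlation with the slowest mode makes the changes between fast modes visible.

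\begin{example}[A staircase of exchanges]\label{ex:stair}
Let $n\geq2$, $N=n(n+1)/2$ and $M=r^k$, with $k$ large. Assign the numbers $M,rM,\dots,r^{N-1}M$ bijectively to the pairs $(i,s)$ with $i,s\geq1$ and $i+s\leq n+1$. We do this in such a way that a pair with larger $i+2s$ receives a larger number $t_{is}$. Then
\begin{align}\label{interlace}
t_{is}<t_{i+1,s}<t_{i,s+1}\qquad(i+s\leq n).
\end{align}
For a parameter $b\in[1,\log M]$, define new rates $\beta_i$ and weights $\kappa_i$ by
\[
\beta_0=0,\qquad \beta_1=\frac bM,\qquad q=\beta_1^{-1/(n-1)},\qquad \beta_i=\beta_1q^{i-1},\qquad \kappa_i=\frac1{4n}\sqrt{\frac{\beta_1}{\beta_i}},
\]
so that $\beta_n=1$. Let $\Lambda=\diag(e^{\beta_1},\dots,e^{\beta_n})$ and $\Gamma=I+\sum_{i=2}^n\kappa_i(e_1e_i^\ast+e_ie_1^\ast)$. Let $V_m$ be the matrix with entries
\[
[V_m]_{is}=\exp\Big(\sum_{j=1}^i(\beta_j-\beta_{j-1})(m-t_{js})\Big)\qquad(i+s\leq n+1)
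\]
and zeros elsewhere. It is nonsingular, and $V_{m+1}=\Lambda V_m$. We take
\[
A=V_0^{-1}\Lambda V_0,\qquad G=0,\qquad H=V_0^\ast(\Lambda\Gamma\Lambda-\Gamma)V_0 .
\]
After congruence by $\diag(\beta_i^{-1/2})$, the matrix $\Lambda\Gamma\Lambda-\Gamma$ has diagonal entries at least $2$ and off-diagonal entries in $[0,7/(4n)]$. Hence $H>0$. Since $V_{m+1}=V_mA$, induction gives
\begin{align}\label{closed}
X_m=V_m^\ast\Gamma V_m-V_0^\ast\Gamma V_0 .
\end{align}
\end{example}

\begin{Proposition}\label{pro:stair}
Let $n\geq2$ and $r\geq2$. There is a constant $c=c(n,r)>0$ such that, for all sufficiently large $k$, Example~\ref{ex:stair} has the following properties.
\begin{enumerate}
\item If $b=1$, then $\delta(\hH_j)\geq c\,r^{-k(1-1/(n-1))}$ for $n(n-1)/2$ indices $j\geq k$.
\item If $b=(\log M)/(6nr^N)$, then $\delta(\hH_j)\geq c\,kr^{-k}$ for $j=k,\dots,k+N-1$.
\end{enumerate}
\end{Proposition}
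\begin{proof}
Below, $c$ and $c'$ denote positive constants which depend only on $n$ and $r$. We show that, for large $M$ and $1\leq b\leq\log M$,
\begin{align}\label{peaks}
\delta(X_{t_{1s}})\geq c\,\beta_1,\qquad \delta(X_{t_{is}})\geq c\,e^{-6r^Nb}\beta_1q\quad(i\geq2).
\end{align}
Part 1 then follows at once. In part 2 we have $e^{-6r^Nb}=M^{-1/n}$, while $q\geq(M/\log M)^{1/(n-1)}\geq M^{1/n}$ for large $M$. So all $N$ residuals are at least $c\beta_1$, as required.

A quantity is called \emph{negligible} if it is $O(M^{-a})$ for every $a$, uniformly in $b$. Fix a pair $(i,s)$, put $t=t_{is}$, and let $m\in\{t,t+1\}$.

\emph{The columns of $V_m$.} For $2\leq j\leq n+1-\nu$, the ratio of the entries $j$ and $j-1$ in column $\nu$ is $\exp((\beta_j-\beta_{j-1})(m-t_{j\nu}))$. If $(j,\nu)\neq(i,s)$, then $|m-t_{j\nu}|\geq M-1$, and the exponent has modulus at least $q/2$. So the ratio is negligible if $t_{j\nu}>t$, and its reciprocal is negligible if $t_{j\nu}<t$. If $(j,\nu)=(i,s)$, we call the ratio $\mu$. It equals $1$ at $m=t$ and lies in $[1+\beta_i/2,\,e]$ at $m=t+1$.

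By \eqref{interlace}, the indices $\nu$ with $t_{2\nu}<t$ are $1,\dots,d$ for some $d$ with $0\leq d\leq n-1$. We have $s=d+1$ if $i\leq2$, and $s\leq d$ if $i\geq3$. For $\nu\leq d$, let $j(\nu)\geq2$ be the largest $j$ with $t_{j\nu}<t$. For $\nu>d$, let $j(\nu)=1$. With $\alpha_\nu=[V_m]_{j(\nu),\nu}$, we obtain
\[
V_me_\nu=\alpha_\nu(a_\nu+\text{negligible}),
\]
where $a_\nu=e_{j(\nu)}$, except that $a_s=e_{i-1}+\mu e_i$ if $i\geq2$. For $\nu\leq d$ the number $1/\alpha_\nu$ is negligible. For $\nu>d$ we have
\begin{align}\label{alpha}
\alpha_\nu=e^{\beta_1(m-t_{1\nu})}\in[e^{-r^Nb},\,e^{r^Nb}].
\end{align}

The vectors $a_1,\dots,a_{d+1}$ have disjoint supports. Indeed, let $\nu\leq d$ and let $j$ lie in the support of $a_{\nu+1}$. Then either $j=1$, or $t_{j,\nu+1}\leq t$ and hence $t_{j+1,\nu}<t$ by \eqref{interlace}. In both cases $j<j(\nu)$.

\emph{A Schur complement.} Let $\Sigma_m$ be the Schur complement of the leading $d\times d$ block of $I+X_m$, and let $\xi_m$ be its first diagonal entry. Since $\Sigma_m^{-1}$ is the trailing block of $(I+X_m)^{-1}$,
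\begin{align}\label{schur}
\delta(X_t)\geq\|\Sigma_t^{-1}-\Sigma_{t+1}^{-1}\|\geq\frac{\xi_{t+1}-\xi_t}{\|\Sigma_t\|\,\|\Sigma_{t+1}\|}.
\end{align}
By \eqref{closed} we have $I+X_m=S+V_m^\ast\Gamma V_m$, where $S=I-V_0^\ast\Gamma V_0$. The entries of $V_0$ lie in $[0,1]$, so $\|S\|\leq c'$. As $\Sigma_m$ is dominated by the trailing block of $I+X_m$, \eqref{alpha} gives $\|\Sigma_m\|\leq c'e^{2r^Nb}$. If $i=1$, then $\alpha_\nu\leq e$ for all $\nu>d$, so that $\|\Sigma_m\|\leq c'$.

Dividing row and column $\nu$ of $I+X_m$ by $\alpha_\nu$, for each $\nu\leq d$, does not change $\Sigma_m$. Up to negligible terms, the leading block of order $d+1$ then becomes the Gram matrix of $a_1,\dots,a_d,\alpha_{d+1}a_{d+1}$ with respect to $\Gamma$, with $[S]_{d+1,d+1}$ added to its last diagonal entry. All entries of this matrix are bounded by a power of $M$. Its leading block of order $d$ is $\diag(\|a_\nu\|^2)\geq I$. Therefore
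\begin{gather*}
\xi_m=[S]_{d+1,d+1}+\alpha_{d+1}^2\gamma_m+\text{negligible},\\
\gamma_m=a_{d+1}^\ast\Gamma a_{d+1}-\sum_{\nu=1}^d\frac{(a_\nu^\ast\Gamma e_1)^2}{\|a_\nu\|^2}\geq1-\sum_{j=2}^n\kappa_j^2\geq\frac12 .
\end{gather*}
From $t$ to $t+1$, the factor $\alpha_{d+1}^2$ is multiplied by $e^{2\beta_1}$. Writing $\alpha$ for the value of $\alpha_{d+1}$ at $m=t$, we get
\begin{align}\label{increment}
\xi_{t+1}-\xi_t\geq\alpha^2(\beta_1+\gamma_{t+1}-\gamma_t)-\text{negligible}.
\end{align}

\emph{The three cases.} If $i=1$, then $\alpha=1$ and $\gamma_{t+1}=\gamma_t$. So \eqref{schur} and \eqref{increment} give the first inequality in \eqref{peaks}.

If $i=2$, then $\gamma_m$ is $\mu^2+2\kappa_2\mu$ plus a term independent of $m$. Thus $\gamma_{t+1}-\gamma_t\geq\beta_2=\beta_1q$.

If $i\geq3$, then $\gamma_m$ is $-(\kappa_{i-1}+\mu\kappa_i)^2/(1+\mu^2)$ plus a term independent of $m$. The derivative of this expression with respect to $\mu$ is
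\[
\frac{2(\kappa_{i-1}+\mu\kappa_i)(\mu\kappa_{i-1}-\kappa_i)}{(1+\mu^2)^2}.
\]
Since $\kappa_i=\kappa_{i-1}/\sqrt q$, it is at least $c\kappa_{i-1}^2$ on $[1,e]$. As $\kappa_{i-1}^2\beta_i=\beta_1q/(16n^2)$, we again have $\gamma_{t+1}-\gamma_t\geq c\beta_1q$.

In the last two cases, \eqref{alpha}, \eqref{schur} and \eqref{increment} give the second inequality in \eqref{peaks}. The negligible term is absorbed because $\alpha^2\beta_1q$ is bounded below by a fixed power of $M$.
\end{proof}

\section{Concluding remarks}

For DAREs with $G,H\geq0$, the residual of AFPI can be large at arbitrarily late steps, but the dimension limits how often. For the normalized residual, a bound which tends to zero uniformly in the coefficients needs exactly $n$ exceptional steps, and a uniform bound of order $r^{-k}$ needs exactly $n(n+1)/2$. Neither number depends on the order $r$.

Two questions are left open. The first is the exact exponent in Theorem~\ref{thm:four}(b), a range which is nonempty for $n\geq4$. The second is the true growth of $C_n$. Our value is far too large for practical use, and the examples with $n(n+1)/2$ peaks are asymptotic in $k$. For practical tolerances, the relevant result is part 1 of Corollary~\ref{cor:steps}, whose constants are small and absolute.

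\section*{Appendix: Proof of Lemma~\ref{lem:exp}}

\begin{proof}
In each part, let $\lambda_1,\dots,\lambda_d$, where $d\leq n$, be the eigenvalues of $B$ on the spectral subspace in question, counted with multiplicity.
\begin{enumerate}
\item Put $\alpha=10n^2\beta\leq1/(2n)$, $a=e^{-2\alpha}$ and $h=\lceil4n/\alpha\rceil$. Then $2nh\leq10n^2/\alpha\leq m$. The polynomial
\[
p(z)=1-\frac{1-a}{1-a^h}\sum_{j=1}^ha^{j-1}z^j
\]
satisfies $p(0)=1$ and $p(1)=0$. With $g(z)=(1-z)/(1-az)$, we have
\[
p(z)=g(z)+(1-g(z))\,\frac{(az)^h-a^h}{1-a^h}.
\]
On the circle $|z|=e^\alpha$ we have $|g(z)|=e^\alpha$ and $|az|=e^{-\alpha}$. By the maximum principle,
\[
|p(z)|\leq e^\alpha\Big(1+\frac2{e^{\alpha h}-1}\Big)\leq e^{1/n}\qquad(|z|\leq e^\alpha).
\]
If $|\mu|\leq e^\alpha$, the squared moduli of the coefficients of $p(\mu z)-1$ sum to at most $(e^{2\alpha}-1)/(1-a^h)\leq4\alpha$.

Now let $|\mu_i|\leq e^\alpha$ for $1\leq i\leq d$, and let $Q(z)=\prod_{i=1}^dp(\mu_iz)=1+\sum_{l=1}^{nh}Q_lz^l$. Telescoping the product and using Parseval's identity on the unit circle, we obtain
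\[
\Big(\sum_{l=1}^{nh}|Q_l|^2\Big)^{1/2}\leq2en\sqrt\alpha\leq20n^2\sqrt\beta .
\]
The choice $\mu_i=1/\lambda_i$ gives $Q(B)y=0$, so that $f_y(j)=-\sum_lQ_lf_y(j+l)$. The choice $\mu_i=\lambda_i$ gives $Q(B^{-1})y=0$, so that $f_y(j)=-\sum_lQ_lf_y(j-l)$. We use the first identity for $0\leq j<nh$ and the second for $nh\leq j\leq m$. In both cases only indices in $[0,m-1]$ occur on the right, and the Cauchy--Schwarz inequality proves the assertion.

\item Put $h=\lceil n/\beta\rceil$. Then $\ell=nh\leq2n^2/\beta$ and $|\lambda_i|^{-h}\leq e^{-n}\leq1/(en)$. The polynomial
\[
Q(z)=\prod_{i=1}^d\big(1-(z/\lambda_i)^h\big)=1+\sum_{l=1}^{\ell}Q_lz^l
\]
satisfies $Q(B)y=0$ and $\sum_l|Q_l|\leq e^{1/e}-1<1/2$. Hence
\[
\|y\|_m\leq\sum_{l=1}^\ell|Q_l|\,\|B^ly\|_m\leq\frac12\|y\|_{m+\ell}.
\]
Finally, split $\{0,\dots,m-1\}$, starting from the right, into blocks of length $\ell$, the last of which may be shorter. On the block number $a=0,1,\dots$, the sum of $\|f_y(j)\|$ is at most $\sqrt\ell\,\|y\|_{m-a\ell}\leq2^{-a}\sqrt\ell\,\|y\|_m$. The total is at most $2\sqrt\ell\,\|y\|_m\leq3n\beta^{-1/2}\|y\|_m$. \qedhere
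\end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson} B.~D.~O. Anderson, Second-order convergent algorithms for the steady-state Riccati equation, Internat. J. Control 28 (1978) 295--306.

\bibitem{AD} W.~N. Anderson, Jr., R.~J. Duffin, Series and parallel addition of matrices, J. Math. Anal. Appl. 26 (1969) 576--594.

\bibitem{BIM} D.~A. Bini, B. Iannazzo, B. Meini, Numerical Solution of Algebraic Riccati Equations, SIAM, Philadelphia, 2012.

\bibitem{Chiang} C.-Y. Chiang, The convergence analysis of an accelerated iteration for solving algebraic Riccati equations, arXiv:2110.11706 (2021).

\bibitem{CCGHLX} C.-Y. Chiang, E.~K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, S.-F. Xu, Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case, SIAM J. Matrix Anal. Appl. 31 (2009) 227--247.

\bibitem{CF} C.-Y. Chiang, H.-Y. Fan, An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations, arXiv:2111.08923 (2021).

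\bibitem{DH} P. Del Moral, E. Horton, A note on Riccati matrix difference equations, arXiv:2107.12918 (2021).

\bibitem{DEFK} P. D\"utting, T. Ezra, M. Feldman, T. Kesselheim, Combinatorial contracts, arXiv:2109.14260 (2021).

\bibitem{Erdelyi} T. Erd\'elyi, Inequalities for exponential sums, arXiv:1602.02315 (2016).

\bibitem{HLL} T.-M. Huang, R.-C. Li, W.-W. Lin, Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations, SIAM, Philadelphia, 2018.

\bibitem{HL} T.-M. Huang, W.-W. Lin, Structured doubling algorithms for weakly stabilizing Hermitian solutions of algebraic Riccati equations, Linear Algebra Appl. 430 (2009) 1452--1478.

\bibitem{Kos} G. K\'os, Two Tur\'an type inequalities, Acta Math. Hungar. 119 (2008) 219--226.

\bibitem{LR} P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, Oxford, 1995.

\bibitem{LC18} M.~M. Lin, C.-Y. Chiang, An accelerated technique for solving one type of discrete-time algebraic Riccati equations, J. Comput. Appl. Math. 338 (2018) 91--110.

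\bibitem{LC20} M.~M. Lin, C.-Y. Chiang, On the semigroup property for some structured iterations, J. Comput. Appl. Math. 374 (2020) 112768.

\bibitem{LLXLL} C. Liu, T. Li, J. Xue, R.-C. Li, W.-W. Lin, A unifying framework for doubling algorithms, arXiv:2602.07250 (2026).

\bibitem{Poloni} F. Poloni, Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction, arXiv:2005.08903 (2020).

\end{thebibliography}

\end{document}
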